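# ESTIMATION OF A MULTIVARIATE COPULA DENSITY: NECESSARY AND SUFFICIENT CONDITIONS ON THE KERNEL

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* copula density, kernel distribution estimators, total variation, universal consistency, mutual information.

## ABSTRACT

Let $H$ be a continuous distribution function on $R^p$, $p\ge2$, with copula $C$. Let $\tilde C_n$ be the copula of the kernel distribution estimator formed from a random sample and a nonrandom continuous kernel $K_n$. Carriere (1994) proved that $\tilde C_n$ converges weakly to $C$, almost surely, when $K_n$ converges weakly to the point mass at zero. Under these hypotheses alone, we give a necessary and sufficient condition for the density of the absolutely continuous part of $\tilde C_n$ to converge in measure to that of $C$. When $C$ has a density, this is convergence in total variation. Convergence in probability always implies exponential bounds. We then determine all kernel sequences that are consistent in total variation for every copula density and all continuous marginals. They must concentrate, give vanishing mass to sets of volume $1/n$, and be asymptotically product measures. No kernel sequence has this universal property in $L^r$ for any $r>1$.

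## 1. INTRODUCTION

Let $p\ge2$, and let $\mathbf X=(X_1,\ldots,X_p)^T$ have a continuous distribution function $H$. Equivalently, its marginals $F_1,\ldots,F_p$ are continuous. Put $\mathbf F(x)=(F_1(x_1),\ldots,F_p(x_p))^T$. The copula $C$ is the distribution of $\mathbf U=\mathbf F(\mathbf X)$.

We identify distribution functions with measures and write $\Rightarrow$ for weak convergence. Lebesgue measure is $\lambda$, and $|x|$ is the maximum norm. For a finite signed measure $\mu$, we write $\|\mu\|$ for the total mass of $|\mu|$, $\mu^+$ for the positive part, $[\mu]_k$ for the $k$-th marginal, and $\psi\mu$ for the measure with density $\psi$ relative to $\mu$. The product of the marginals of a distribution $G$ is $G^\otimes$. The Lebesgue decomposition of the copula is
$$C=c\lambda+C_s. \tag{1.1}$$

Carriere (1994, Theorem 3.1) proved that the copula of a kernel distribution estimator converges weakly to $C$ almost surely (a.s.). Limit distributions in the supremum norm are now known for empirical and kernel copulas under smoothness conditions; see Fermanian, Radulović and Wegkamp (2004), Omelka, Gijbels and Veraverbeke (2009) and Segers (2012). Without smoothness, convergence of conditional distributions is known for checkerboard estimators (Junker, Griessenberger and Trutschnig, 2021; Ansari and Wiesel, 2026) and for Gaussian smoothing (Hou, 2024). Neither kind of convergence controls $c$. Kernel estimators of $c$ were studied under regularity assumptions by Gijbels and Mielniczuk (1990) and by Geenens, Charpentier and Paindaveine (2017).

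The closest earlier result concerns ordinary densities. Devroye (1983) proved that, for a distribution with a density, a fixed density kernel and a bandwidth $h_n$, the kernel estimator is $L^1$ consistent if and only if $h_n\to0$ and $nh_n^p\to\infty$. He also showed that exponential bounds then hold.

Theorem 3.1 gives an equivalence of this kind for the copula density, under exactly Carriere's hypotheses. The copula, the marginals and the kernels may all be singular, and the kernels need not form a scale family. Theorem 3.2 identifies the universally consistent kernels. One of its conditions has no counterpart in Devroye's theorem: the coordinates of the kernel must be asymptotically independent. Theorem 3.3 shows that $L^1$ cannot be replaced by any $L^r$, $r>1$.

We write $R_n=o_e(1)$ if for every $\epsilon>0$ there is $b>0$ such that $P(|R_n|>\epsilon)\le e^{-bn}$ for all large $n$. This implies $R_n\to0$ a.s. The property is preserved by finite sums, and it holds whenever $|R_n|\le\epsilon+o_e(1)$ for every $\epsilon>0$.

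We use the inequality of McDiarmid (1989). If changing one of $n$ independent arguments changes $R$ by at most $b$, then
$$P(|R-ER|>t)\le2\exp\{-2t^2/(nb^2)\}. \tag{1.2}$$
In particular, the sample mean of a bounded variable differs from its expectation by $o_e(1)$.

The first lemma moves norms between the unit cube and $R^p$.

**Lemma 1.1.** Let $H$ be continuous, let $w$ be a bounded Borel function on $[0,1]^p$, and let $\phi\in L^1([0,1]^p)$. Put
$$\mu=wC-\phi\lambda,\qquad \nu=(w\circ\mathbf F)H-(\phi\circ\mathbf F)H^\otimes .$$
Then $\|\mu\|=\|\nu\|$, $\|\mu^+\|=\|\nu^+\|$, and $\|[\mu]_k\|=\|[\nu]_k\|$ for every $k$.

*Proof:* The map $\mathbf F$ carries $\nu$ to $\mu$. The quantile functions satisfy $F_k^{-1}(F_k(x))=x$ for $F_k$-almost all $x$, so the coordinatewise quantile map carries $\mu$ back to $\nu$. The same holds for the marginals. Taking an image never increases the norm, which gives the first and third equalities. The second follows because $2\|\mu^+\|$ equals $\|\mu\|$ plus the total mass of $\mu$. ■

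Fix a Borel set $D\subset[0,1]^p$ with $\lambda(D)=1$ and $C_s(D)=0$, and put $N=\{x:\mathbf F(x)\in D\}$. By Lemma 1.1,
$$H_a:=1_NH=(c\circ\mathbf F)H^\otimes . \tag{1.3}$$
When $C$ has a density we take $N=R^p$, so that $H_a=H$.

## 2. KERNEL DISTRIBUTION ESTIMATORS IN TOTAL VARIATION

This section is valid in every dimension, including dimension one, and we will also apply it to the marginals. Let $\mathbf X_1,\mathbf X_2,\ldots$ be independent with continuous distribution $H$, and let $\hat H_n$ be the empirical distribution of the first $n$. Let $K_n$ be nonrandom continuous distribution functions. Define
$$\tilde H_n=\hat H_n*K_n,\qquad \bar H_n=H*K_n. \tag{2.1}$$
The marginals of $K_n$, $\hat H_n$, $\tilde H_n$ and $\bar H_n$ are $K_{kn}$, $\hat F_{kn}$, $\tilde F_{kn}$ and $\bar F_{kn}$. The function $\tilde H_n$ is continuous, and Carriere's estimator is its copula
$$\tilde C_n(u)=\tilde H_n(\tilde{\mathbf F}_n^{-1}(u)). \tag{2.2}$$
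We write $\delta_x$ for the point mass at $x$, and $\mathbf Z_n$ for a vector with distribution $K_n$ that is independent of all other variables.

**Lemma 2.1.** Suppose $K_n\Rightarrow\delta_0$.

i) If $\psi$ is bounded and uniformly continuous, there are numbers $\epsilon_n\to0$ such that $\|(\psi\mu)*K_n-\psi(\mu*K_n)\|\le\epsilon_n\|\mu\|$ for every finite signed measure $\mu$.

ii) $\sup_x|\tilde{\mathbf F}_n(x)-\mathbf F(x)|=o_e(1)$.

iii) If $w$ is continuous on $[0,1]^p$, then
$$\|(w\circ\tilde{\mathbf F}_n)\tilde H_n-((w\circ\mathbf F)\hat H_n)*K_n\|=o_e(1),\qquad \int w\,d(\tilde C_n-C)=o_e(1).$$

*Proof:* The integral of a function $f$ against the measure in i) is
$$\iint f(x+z)\{\psi(x)-\psi(x+z)\}\,dK_n(z)\,d\mu(x).$$
So we may take $\epsilon_n=E\sup_x|\psi(x)-\psi(x+\mathbf Z_n)|$.

Next, $\sup|\tilde F_{kn}-\bar F_{kn}|\le\sup|\hat F_{kn}-F_k|$, and the right side exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990). Also $\sup|\bar F_{kn}-F_k|\to0$, since $F_k$ is uniformly continuous. This proves ii).

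The first part of iii) follows from ii) and from i) with $\psi=w\circ\mathbf F$. Comparing total masses gives the second part. ■

Part iii) contains Carriere's theorem. Convergence in norm also requires enough smoothing, which we measure as follows. Put $\mathbf Y_n=\mathbf X+\mathbf Z_n$. Let $\pi_n$ be the distribution of $(\mathbf X,\mathbf Y_n)$, and let $\rho_n=H\otimes\bar H_n$. For a Borel set $S\subset R^p$ define
$$Q_n(S)=\sup\{\pi_n(B\cap(S\times R^p)):\ \rho_n(B)\le1/n\}, \tag{2.3}$$
where $B$ ranges over Borel sets. Since $\rho_n$ has no atoms, a set can be split into $m$ parts of equal measure. Hence, for each positive integer $m$,
$$\rho_n(B)\le m/n\quad\text{implies}\quad\pi_n(B\cap(S\times R^p))\le mQ_n(S). \tag{2.4}$$

If $K_n$ has a density $\kappa_n$, and $\bar h_n$ is the density of $\bar H_n$, then $Q_n(S)\to0$ is equivalent to
$$1_S(\mathbf X)\,\frac{\kappa_n(\mathbf Z_n)}{n\,\bar h_n(\mathbf X+\mathbf Z_n)}\to0\quad\text{in probability}. \tag{2.5}$$
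Indeed, $d\pi_n/d\rho_n=\kappa_n(y-x)/\bar h_n(y)$. So the probability that the variable in (2.5) exceeds $1/m$ lies between $Q_n(S)-1/m$ and $mQ_n(S)$.

The sufficiency half of the next lemma adapts the soft covering argument of information theory; see Han and Verdú (1993) and Cuff (2013), where converses for memoryless channels also appear. The use of (1.2) for $L^1$ errors follows Devroye (1991). What matters for us is that the criterion depends on the weights only through the set $S$.

**Lemma 2.2.** Let $(\mathbf X_i,W_i)$ be independent copies of $(\mathbf X,W)$, where $|W|\le1$. Put
$$S=\{x:E(|W|\mid\mathbf X=x)>0\},\qquad \nu_n=\frac1n\sum_{i=1}^nW_i\,\delta_{\mathbf X_i}*K_n,\qquad \Delta_n=\|\nu_n-E\nu_n\|.$$
Then these statements are equivalent:

i) $\Delta_n\to0$ in probability,

ii) $\Delta_n=o_e(1)$,

iii) $Q_n(S)\to0$.

*Proof:* We have $\Delta_n\le2$, and changing one observation changes $\Delta_n$ by at most $2/n$. By (1.2), both i) and ii) are equivalent to $E\Delta_n\to0$.

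Assume iii), and fix an integer $m\ge1$. Let $B$ be the positive set in a Hahn decomposition of $\pi_n-(n/m)\rho_n$. Then $\rho_n(B)\le m/n$, and $1_{B^c}\pi_n=\ell\rho_n$ with $0\le\ell\le n/m$. Write $B_x=\{y:(x,y)\in B\}$. For $H$-almost all $x$,
$$\delta_x*K_n=1_{B_x}(\delta_x*K_n)+\ell(x,\cdot)\bar H_n .$$
By (2.4), the first term contributes at most $2E\{|W|1_B(\mathbf X,\mathbf Y_n)\}\le2mQ_n(S)$ to $E\Delta_n$. By the Cauchy–Schwarz inequality, the second contributes at most
$$\int\Big\{\frac1n\operatorname{Var}\big(W\ell(\mathbf X,y)\big)\Big\}^{1/2}d\bar H_n(y)\le\Big\{\frac1n\int\ell^2\,d\rho_n\Big\}^{1/2}\le m^{-1/2}.$$
Letting $n\to\infty$ and then $m\to\infty$ gives $E\Delta_n\to0$.

Conversely, assume $E\Delta_n\to0$. Let $\sigma_i$ be independent symmetric signs, and let $\nu_n^\sigma$ be $\nu_n$ with $W_i$ replaced by $\sigma_iW_i$. Given the signs, $\nu_n^\sigma-(n^{-1}\sum\sigma_i)E\nu_n$ is the difference of two partial sums of the centered terms of $\nu_n-E\nu_n$. Each partial sum is a conditional expectation of the full sum. Jensen's inequality therefore gives
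$$E\|\nu_n^\sigma\|\le2E\Delta_n+n^{-1/2}\to0 .$$

Now let $B$ be any Borel set with $\rho_n(B)\le1/n$, and put $\beta(y)=H\{x:(x,y)\in B\}$. Then $E\beta(\mathbf Y_n)\le1/n$, so $P(\beta(\mathbf Y_n)>m/n)\le1/m$. The sets
$$T_i=B_{\mathbf X_i}\setminus\bigcup_{j\le n,\ j\ne i}B_{\mathbf X_j}$$
are disjoint and do not depend on the signs. Thus $\|\nu_n^\sigma\|\ge\sum_i\sigma_i\operatorname{sgn}(W_i)\nu_n^\sigma(T_i)$. Average first over the signs and then over the sample. For $n>m$ this gives
$$\begin{aligned}
E\|\nu_n^\sigma\|&\ge E\big\{|W|1_B(\mathbf X,\mathbf Y_n)(1-\beta(\mathbf Y_n))^{n-1}\big\}\\
&\ge(1-m/n)^{n-1}\big(E\{|W|1_B(\mathbf X,\mathbf Y_n)\}-1/m\big).
\end{aligned}$$
Since $m$ is arbitrary, $E\{|W|1_B(\mathbf X,\mathbf Y_n)\}\to0$ uniformly over these $B$. With $v(x)=E(|W|\mid\mathbf X=x)$ we have
$$\pi_n(B\cap(S\times R^p))\le H\{0<v<\epsilon\}+\epsilon^{-1}E\{|W|1_B(\mathbf X,\mathbf Y_n)\}.$$
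Letting $n\to\infty$ and then $\epsilon\to0$ proves iii). ■

We next compare $Q_n$ with a number that depends only on the kernel:
$$q_n=\sup\{K_n(A):\ A\text{ Borel},\ \lambda(A)\le1/n\}. \tag{2.6}$$

**Lemma 2.3.** Suppose $K_n\Rightarrow\delta_0$. If $q_n\to0$, then $Q_n(R^p)\to0$ for every continuous $H$. If $Q_n(R^p)\to0$ for one $H$ with a density, then $q_n\to0$.

*Proof:* Fix a cube $\Gamma$ and an integer $m\ge1$. A Hahn decomposition splits $\Gamma$ into a set $\Gamma_0$ on which $\bar H_n\le\lambda/m$ and a set $\Gamma_1$ on which $\lambda\le m\bar H_n$. Let $\rho_n(B)\le1/n$. Outside a set of $x$ of $H$-measure at most $1/m$, we have $\bar H_n(B_x)\le m/n$, and so $\lambda(B_x\cap\Gamma_1)\le m^2/n$. For these $x$, splitting into $m^2$ parts gives $(\delta_x*K_n)(B_x\cap\Gamma_1)\le m^2q_n$. Therefore
$$Q_n(R^p)\le\bar H_n(\Gamma^c)+\{\lambda(\Gamma)+1\}/m+m^2q_n .$$
The sequence $\bar H_n$ is tight, and the first assertion follows.

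Now let $H$ have density $h$, and choose an integer $m$ with $H\{h\le m\}\ge1/2$. If $\lambda(A)\le1/n$, the set $B=\{(x,y):h(x)\le m,\ y-x\in A\}$ satisfies $\rho_n(B)\le m/n$ and $\pi_n(B)\ge K_n(A)/2$. By (2.4), $q_n\le2mQ_n(R^p)$. ■

## 3. AN ESTIMATOR OF A COPULA DENSITY

Let $\tilde c_n$ be the density of the absolutely continuous part of $\tilde C_n$. We consider two errors, with integrals over $[0,1]^p$:
$$L_n=\int(c-\tilde c_n)^+d\lambda=\|(c\lambda-\tilde C_n)^+\|,\qquad M_n=\int\min(1,|\tilde c_n-c|)\,d\lambda . \tag{3.1}$$
The second metrizes convergence in measure. If $C$ has a density, then $2L_n=\|\tilde C_n-C\|$. Recall $N$ and $H_a$ from (1.3). Our main result is the following.

**Theorem 3.1.** Let $p\ge2$, let $H$ and $K_n$ be continuous, and suppose $K_n\Rightarrow\delta_0$. Then these statements are equivalent:

i) at least one of $L_n$ and $M_n$ tends to $0$ in probability,

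ii) $L_n=o_e(1)$ and $M_n=o_e(1)$,

iii) $Q_n(N)\to0$ and $\|H_a*(K_n-K_n^\otimes)\|\to0$.

In particular, if $C$ has a density, then $\|\tilde C_n-C\|\to0$ a.s. if and only if $Q_n(R^p)\to0$ and $\|H*(K_n-K_n^\otimes)\|\to0$.

*Proof:* **Step 1. Comparison of the two errors.** Apply the identity $|\mu|=\mu+2(-\mu)^+$ to $\mu=\tilde C_n-c\lambda$. By Lemma 2.1 iii), every continuous $v$ with $|v|\le1$ satisfies
$$\int|v|\,d|\tilde C_n-c\lambda|\le\int|v|\,dC_s+2L_n+o_e(1). \tag{3.2}$$
Since $C_s$ is singular, there is a continuous $v$ with values in $[0,1]$ and $\int(1-v)\,d\lambda+\int v\,dC_s<\epsilon$. Hence $M_n\le\epsilon+2L_n+o_e(1)$. Conversely, $L_n\le mM_n+\int_{\{c>m\}}c\,d\lambda$ for every $m\ge1$. So it suffices to prove the theorem for $L_n$.

**Step 2. Removal of the estimated marginals.** Let $c_k$ be the density of $[c\lambda]_k$, so that $c_k(t)=P(\mathbf U\in D\mid U_k=t)$. Put $D_k=\{c_k>0\}$ and $N_k=\{x\in R:F_k(x)\in D_k\}$. Conditioning on $X_k$ is the same as conditioning on $U_k$, because each is a.s. a function of the other. Let $Q_{kn}$ be (2.3) for the pair $(F_k,K_{kn})$, and consider the condition
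$$Q_{kn}(N_k)\to0\quad\text{for }k=1,\ldots,p. \tag{3.3}$$
Put $\tilde G_n=(c\circ\tilde{\mathbf F}_n)\tilde H_n^\otimes$ and $G_n=H_a*K_n^\otimes$. We claim that (3.3) implies
$$\|\tilde G_n-G_n\|=o_e(1). \tag{3.4}$$

Fix $\epsilon>0$. Choose a continuous $\phi_0$ with $\int|c-\phi_0|\,d\lambda<\epsilon$, and let $m\ge1$ bound $|\phi_0|$. Choose continuous $\psi_k:[0,1]\to[0,1]$ with $\int|\psi_k-1_{D_k}|\,d\lambda<\epsilon/(pm)$. Put $\phi(u)=\phi_0(u)\prod_k\psi_k(u_k)$. Since $c$ vanishes almost everywhere outside $D_1\times\cdots\times D_p$, we have $\int|c-\phi|\,d\lambda<2\epsilon$.

By (3.3) and Lemma 2.2 with $W=1_{N_k}(X_k)$,
$$\|(1_{N_k}(\hat F_{kn}-F_k))*K_{kn}\|=o_e(1).$$
Lemma 2.1 i) then gives
$$\|(\psi_k\circ F_k)(\tilde F_{kn}-\bar F_{kn})\|\le\int|\psi_k\circ F_k-1_{N_k}|\,d(\hat F_{kn}+F_k)+o_e(1)\le\frac{2\epsilon}{pm}+o_e(1).$$
The distance between two products of subprobability measures is at most the sum of the distances between their factors. Therefore
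$$\|(\phi\circ\mathbf F)(\tilde H_n^\otimes-\bar H_n^\otimes)\|\le2\epsilon+o_e(1).$$
The map $\tilde{\mathbf F}_n$ carries $\tilde H_n^\otimes$ to $\lambda$ on the cube, so Lemma 2.1 ii) gives
$$\|\tilde G_n-(\phi\circ\mathbf F)\tilde H_n^\otimes\|\le2\epsilon+o_e(1).$$
Finally, $\bar H_n^\otimes=H^\otimes*K_n^\otimes$ and $K_n^\otimes\Rightarrow\delta_0$. By (1.3) and Lemma 2.1 i) for the kernel $K_n^\otimes$,
$$\|G_n-(\phi\circ\mathbf F)\bar H_n^\otimes\|\le2\epsilon+o(1).$$
The last three bounds prove (3.4).

Lemma 1.1, applied to $\tilde H_n$, shows that $L_n=\|(\tilde G_n-\tilde H_n)^+\|$. Thus (3.3) implies
$$L_n=\|(G_n-\tilde H_n)^+\|+o_e(1). \tag{3.5}$$

**Step 3. iii) implies ii).** Put $\tilde H_{an}=(1_N\hat H_n)*K_n$. Since $Q_n(N)\to0$, Lemma 2.2 with $W=1_N(\mathbf X)$ gives
$$\|\tilde H_{an}-H_a*K_n\|=o_e(1). \tag{3.6}$$
The same then holds for the $k$-th marginals. Apply Lemma 2.2 to the pair $(X_k,W)$, for which $E(W\mid X_k)=c_k(U_k)$. This proves (3.3).

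Since $\tilde H_{an}\le\tilde H_n$, (3.5) gives $L_n\le\|G_n-\tilde H_{an}\|+o_e(1)$. The right side is $o_e(1)$ by (3.6) and the second condition in iii).

**Step 4. i) implies (3.3).** This is where $p\ge2$ is needed. Fix $k$ and take $l\ne k$. Let $du_{-k}$ denote integration over all coordinates other than $u_k=t$. For $t\in D_k$ put
$$r(t)=\frac1{c_k(t)}\int u_l\,c(u)\,du_{-k},$$
and put $r(t)=0$ elsewhere. Define $w(u)=1_D(u)\{u_l-r(u_k)\}$ and $W=w(\mathbf U)$. Then $|W|\le1$ and $E(W\mid U_k)=0$, that is, $[wc\lambda]_k=0$. Moreover,
$$E(|W|\mid U_k=t)=\int|u_l-r(t)|\,c(u)\,du_{-k}$$
is positive exactly when $t\in D_k$, apart from a null set. By Lemma 2.2 for $(X_k,W)$, it suffices to show that the mean zero measure
$$\nu_n=[((w\circ\mathbf F)\hat H_n)*K_n]_k$$
satisfies $\|\nu_n\|\to0$ in probability.

Choose a continuous $v$ with $|v|\le1$ and $\int|v-w|\,dC<\epsilon$. By Lemmas 2.1 iii) and 1.1,
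$$\|\nu_n\|\le\epsilon+\|[(v\circ\tilde{\mathbf F}_n)\tilde H_n]_k\|+o_e(1)=\epsilon+\|[v\tilde C_n]_k\|+o_e(1).$$
Now use $[wc\lambda]_k=0$, inequality (3.2), and the fact that $w$ vanishes $C_s$-almost everywhere:
$$\|[v\tilde C_n]_k\|\le\int|v-w|\,c\,d\lambda+\int|v|\,dC_s+2L_n+o_e(1)\le\epsilon+2L_n+o_e(1).$$
Since $L_n\to0$ in probability and $\epsilon$ is arbitrary, (3.3) follows.

**Step 5. i) implies iii).** By Step 4 and (3.5), $\|(G_n-\tilde H_n)^+\|\to0$ in probability. Choose a uniformly continuous $\psi:R^p\to[0,1]$ with $\int|\psi-1_N|\,dH<\epsilon$. Lemma 2.1 i) gives
$$\|\psi\tilde H_n-\tilde H_{an}\|\le\epsilon+o_e(1),\qquad\|\psi G_n-G_n\|\le\epsilon+o(1).$$
Multiplication by $\psi$ does not increase a positive part. Hence
$$\|(G_n-\tilde H_{an})^+\|\le\|(G_n-\tilde H_n)^+\|+2\epsilon+o_e(1).$$
The total mass of $G_n-\tilde H_{an}$ is $H(N)-\hat H_n(N)=o_e(1)$. So $\|G_n-\tilde H_{an}\|\to0$ in probability, and also in mean because it is bounded.

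Since $E\tilde H_{an}=H_a*K_n$, Jensen's inequality gives $\|G_n-H_a*K_n\|\to0$. This is the second condition in iii). It follows that $\|\tilde H_{an}-H_a*K_n\|\to0$ in probability, and Lemma 2.2 gives the first condition. ■

The amount of smoothing needed depends on the marginals. For example, let the $X_k$ be independent Cantor variables, let $\alpha=\log2/\log3$, and let $K_n$ be uniform on $[-h_n,h_n]^p$ with $h_n\to0$. The Cantor measure of the interval of radius $h_n$ about $X_k+Z_{kn}$ lies between constant multiples of $(h_n-|Z_{kn}|)^\alpha$ and $h_n^\alpha$. By (2.5), $\|\tilde C_n-C\|\to0$ a.s. if and only if $nh_n^{\alpha p}\to\infty$.

We turn to kernels that work for all distributions at once. We no longer assume $K_n\Rightarrow\delta_0$. Consider three conditions:

- **(K1)** $\mathbf Z_n-a_n\to0$ in probability for some constants $a_n\in R^p$.
- **(K2)** $q_n=\sup\{K_n(A):\lambda(A)\le1/n\}\to0$.
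- **(K3)** $\|K_n-K_n^\otimes\|\to0$.

**Theorem 3.2.** Let $p\ge2$, and let $K_n$ be any nonrandom continuous distribution functions.

a) (K1) holds if and only if $\sup_u|\tilde C_n(u)-C(u)|\to0$ in probability for every $H$ with a density.

b) (K1) and (K2) hold if and only if $\|\tilde C_n-C\|\to0$ in probability for every $H$ with a density. In that case $\|\tilde C_n-C\|=o_e(1)$ for all these $H$.

c) (K1), (K2) and (K3) hold if and only if $\|\tilde C_n-C\|\to0$ in probability for every continuous $H$ whose copula has a density. In that case, for every continuous $H$, whatever its copula,
$$L_n=o_e(1),\qquad M_n=o_e(1),\qquad\|\tilde C_n-C\|=2\|C_s\|+o_e(1).$$

d) Assume (K1) and (K2), and put $\eta=\limsup\|K_n-K_n^\otimes\|$. Then $\limsup\|\tilde C_n-C\|\le\eta$ a.s. for every continuous $H$ whose copula has a density. Equality holds for some continuous $H$ with independent coordinates.

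*Proof:* Translating $K_n$ does not change $\tilde C_n$, $q_n$ or $\|K_n-K_n^\otimes\|$. So under (K1) we may assume $K_n\Rightarrow\delta_0$.

*Part a).* Sufficiency follows from Lemma 2.1 iii), since weak convergence of copulas is uniform. For necessity fix $k\ne l$, and let $\tau$ be Kendall's coefficient of coordinates $k$ and $l$. It is a bounded, weakly continuous function of the copula. Put $\mathbf S=\mathbf X-\mathbf X'$ and $\mathbf V=\mathbf Z_n-\mathbf Z_n'$, where primes denote independent copies. Two independent draws from $\tilde H_n$ use the same observation with probability $1/n$. Hence
$$E\{\operatorname{sgn}(V_k+S_k)\operatorname{sgn}(V_l+S_l)\}=E\tau(\tilde C_n)+O(1/n)\to\tau(C).$$
Applying the hypothesis again, with $X_k$ replaced by $-X_k$, gives
$$E\{\operatorname{sgn}(V_k-S_k)\operatorname{sgn}(V_l+S_l)\}\to-\tau(C).$$
The two integrands agree when $|V_k|>|S_k|$. Subtracting, we obtain $\liminf P(|V_k|\le|S_k|)\ge\tau(C)$.

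Choose a nondegenerate normal $H$ with $\tau(C)>1-\epsilon$ and $P(|S_k|>\epsilon)<\epsilon$. Then $\limsup P(|V_k|>\epsilon)\le2\epsilon$, so $V_k\to0$ in probability. If $a_{kn}$ is a median of $Z_{kn}$, then $P(|Z_{kn}-a_{kn}|>\epsilon)\le2P(|V_k|>\epsilon)$. This proves (K1).

*Part b).* If $H$ has a density, then $H\ll H^\otimes$, and so $C$ has a density. Under (K1), continuity of translation in $L^1$ shows that both $H*K_n$ and $H*K_n^\otimes$ tend to $H$ in norm. The assertion now follows from a), Theorem 3.1 and Lemma 2.3.

*Part d).* Lemma 2.3 gives $Q_n(R^p)\to0$. As in Step 3, this implies (3.6) and (3.3), and hence (3.4). Put $\mu_n=K_n-K_n^\otimes$. By Lemma 1.1,
$$\|\tilde C_n-C\|=\|\tilde H_n-\tilde G_n\|=\|H*\mu_n\|+o_e(1). \tag{3.7}$$
Since $\|H*\mu_n\|\le\|\mu_n\|$, the upper bound follows.

To attain it, first let $G$ be a distribution on finitely many points whose mutual distances exceed $2r>0$. Then
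$$\|G*\mu_n\|\ge\|\mu_n\|-2|\mu_n|\{z:|z|>r\}=\|\mu_n\|-o(1). \tag{3.8}$$
Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $\{0,1\}^p$. We choose positive numbers $t_j$ recursively, starting with $t_1=1$ and $n_0=0$. Let $H_j$ be the distribution of $\sum_{i\le j}t_i\xi_i$. By (3.8), there are $n_j>n_{j-1}$ and a continuous, compactly supported $f_j$ with $|f_j|\le1$ such that
$$\int f_j\,d(H_j*\mu_{n_j})>\eta-1/j .$$
Choose $t_{j+1}\le t_j/3$ so small that $|f_j(x+y)-f_j(x)|\le1/j$ whenever $|y|\le2t_{j+1}$.

Let $H$ be the distribution of $\sum_{i\ge1}t_i\xi_i$. Its coordinates are independent. They have no atoms, because $t_j>\sum_{i>j}t_i$ for every $j$. The tail of the series after $j$ terms has norm at most $2t_{j+1}$, and $\|\mu_n\|\le2$. Therefore
$$\|H*\mu_{n_j}\|\ge\int f_j\,d(H*\mu_{n_j})>\eta-3/j .$$
Together with (3.7), this proves d).

*Part c).* Conditions (K1) and (K2) are necessary by b). Condition (K3) is then necessary by (3.7), applied to the $H$ just constructed. Conversely, the three conditions imply Theorem 3.1 iii) for every continuous $H$, by Lemma 2.3. So $L_n$ and $M_n$ are $o_e(1)$.

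It remains to find the limit of $\|\tilde C_n-C\|$. Since $\hat H_n\le n^{p-1}\hat H_n^\otimes$, we have $\hat H_n*K_n^\otimes\le n^{p-1}\tilde H_n^\otimes$. Thus every $\tilde H_n^\otimes$-null set has $\tilde H_n$-measure at most $\|\mu_n\|$. It follows that the singular part $\tilde C_{ns}$ of $\tilde C_n$ has mass at most $\|\mu_n\|\to0$. Consequently
$$\|\tilde C_n-C\|=2\|(C-\tilde C_n)^+\|=2L_n+2\|(C_s-\tilde C_{ns})^+\|=2\|C_s\|+o_e(1).\qquad■$$

Suppose, for example, that $\mathbf Z_n=(h_{1n}Z_1,\ldots,h_{pn}Z_p)^T$, where $h_{kn}>0$ and $\mathbf Z$ has a fixed continuous distribution $K$. Then (K1) says that every $h_{kn}\to0$. Condition (K2) says that $K$ has a density and $nh_{1n}\cdots h_{pn}\to\infty$. Condition (K3) says that $K$ is a product measure. So for the spherical Epanechnikov kernel, or a correlated normal kernel, no nonrandom choice of these bandwidths is consistent in total variation for all continuous marginals.

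The last theorem of this section shows that no stronger integrability can hold universally. For a nonnegative Borel function $\Phi$, put $J_\Phi(C)=\int\Phi(c)\,d\lambda$ if $C$ has a density, and $J_\Phi(C)=\infty$ otherwise.

**Theorem 3.3.** Let $p\ge2$, let $K_n$ be any nonrandom continuous distribution functions, and suppose $\Phi(t)/t\to\infty$ as $t\to\infty$. There are an $H$ with a density and with independent coordinates, so that $c=1$, and integers $n_j\to\infty$ such that $J_\Phi(\tilde C_{n_j})\to\infty$ a.s.

*Proof:* Choose increasing $n_j$ such that $\sqrt{n_j}\ge2^{(j+1)p+3}$ and $\Phi(t)\ge j2^{jp}t$ for $t\ge\sqrt{n_j}$. Choose $r_j>0$ with $P(|\mathbf Z_{n_j}|>r_j)\le1/n_j$. Generate the coordinates of $\mathbf X$ independently as follows. Select a label $j\ge1$ with probability $2^{-j}$, and then draw uniformly from $[0,2^jn_j^2r_j]$.

Fix $j$ and put $n=n_j$. Call one of the first $n$ observations *remote* if all its coordinates have label $j$. By Chebyshev's inequality, there are at least $n2^{-jp-1}$ remote observations, except with probability at most $4\cdot2^{-jp}$. By a union bound, each coordinate of each remote observation is more than $2r_j$ from the same coordinate of the other $n-1$ observations, except with probability at most $4p2^{-j}$. By the Borel–Cantelli lemma, a.s. both properties hold for all large $j$.

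For such $j$, the cubes of radius $r_j$ about the remote observations are disjoint. Each has $\tilde H_n$-measure at least $1/(2n)$, and its $k$-th side has $\tilde F_{kn}$-measure at most $2/n$. Their union $\Gamma$ therefore satisfies
$$\tilde H_n(\Gamma)\ge2^{-jp-2},\qquad\tilde H_n^\otimes(\Gamma)\le n(2/n)^p\le2^p/n .$$
If $\tilde C_n$ has no density, then $J_\Phi(\tilde C_n)=\infty$. Otherwise $\tilde H_n=(\tilde c_n\circ\tilde{\mathbf F}_n)\tilde H_n^\otimes$, and so
$$\int_{\{\tilde c_n>\sqrt n\}}\tilde c_n\,d\lambda\ge2^{-jp-2}-2^p/\sqrt n\ge2^{-jp-3}.$$
Hence $J_\Phi(\tilde C_n)\ge j/8$. ■

Taking $\Phi(t)=t^r$ rules out universal consistency in $L^r$ for every $r>1$.

## 4. ESTIMATORS FOR INFORMATION COEFFICIENTS

Weak convergence is enough for the coefficients of Kendall and Spearman, which Carriere (1994) treats. We consider measures of association that are not weakly continuous. Let $f$ be continuous on $[0,\infty)$, with $f(t)/t\to b\in R$ as $t\to\infty$. Define
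$$d_f(C)=\int f(c)\,d\lambda+b\|C_s\|. \tag{4.1}$$
The choice $f(t)=|t-1|$ gives the total variation distance from independence. The choice $f(t)=(\sqrt t-1)^2$ gives the quantity underlying the Hellinger correlation of Geenens and Lafaye de Micheaux (2022).

**Corollary 4.1.** If the continuous kernels $K_n$ satisfy (K1), (K2) and (K3), then $d_f(\tilde C_n)-d_f(C)=o_e(1)$ for every continuous $H$.

*Proof:* Put $g(t)=f(t)-bt$, so that $d_f(C)=b+\int g(c)\,d\lambda$. Given $\epsilon>0$, write $g=g_1+g_2$, where $g_1$ is bounded and Lipschitz and $|g_2(t)|\le\epsilon(1+t)$. Then $|d_f(\tilde C_n)-d_f(C)|$ is at most $4\epsilon$ plus a constant multiple of $M_n$. Apply Theorem 3.2 c). ■

Next let $\mathcal D$ denote relative entropy, and consider the mutual information
$$I(C)=\mathcal D(C\,\|\,\lambda)=\mathcal D(H\,\|\,H^\otimes)\in[0,\infty]. \tag{4.2}$$
Theorem 3.3 with $\Phi(t)=t\log t-t+1$ shows that consistency now requires some restriction on $H$. For $i\in\mathbb Z^p$ put $a_i=H(i+[0,1)^p)$. We assume
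$$\sum_ia_i\log(1/a_i)<\infty. \tag{4.3}$$
This holds if $E\log(1+|\mathbf X|)<\infty$, by Gibbs' inequality with weights proportional to $(1+|i|)^{-p-1}$. A logarithmic moment also governs the nearest neighbor entropy estimator (Devroye and Györfi, 2022).

The proof below uses lower semicontinuity, the chain rule and the data processing inequality for $\mathcal D$; see Polyanskiy and Wu (2025). Its last step adapts an idea that Antos and Kontoyiannis (2001) used for discrete entropy.

**Corollary 4.2.** Let $K_n\Rightarrow\delta_0$ be product measures with densities $\kappa_n$, and suppose $\sup_x\kappa_n(x)=o(n)$ and $\sup_nE|\mathbf Z_n|<\infty$. Then $I(\tilde C_n)\to I(C)$ a.s. for every continuous $H$ satisfying (4.3), whether $I(C)$ is finite or infinite.

*Proof:* Lower semicontinuity and Lemma 2.1 iii) give $\liminf I(\tilde C_n)\ge I(C)$ a.s. So we may assume $I(C)<\infty$. We bound the expectation first and then the fluctuation.

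Let $\tilde h$, $\bar h$ and $\bar f$ be the densities of $\tilde H_n$, $\bar H_n$ and $\bar H_n^\otimes$. Put $\epsilon_n=\sup\kappa_n/n$ and $\chi(t)=t\log(1+\epsilon_n/t)$, with $\chi(0)=0$. At each point, $E\tilde h=\bar h$ and $E\tilde h^2\le\bar h^2+\epsilon_n\bar h$. Jensen's inequality with weight $\tilde h/\bar h$ gives
$$E\{\tilde h\log(\tilde h/\bar f)\}\le\bar h\log(\bar h/\bar f)+\chi(\bar h).$$
We may integrate by Fubini's theorem, since $\tilde h\log(\tilde h/\bar f)\ge-\bar f$. The chain rule gives $I(\tilde C_n)\le\mathcal D(\tilde H_n\,\|\,\bar H_n^\otimes)$. Data processing gives $\mathcal D(\bar H_n\,\|\,\bar H_n^\otimes)\le I(C)$, because $\bar H_n^\otimes=H^\otimes*K_n$. Therefore
$$EI(\tilde C_n)\le I(C)+\int\chi(\bar h)\,d\lambda . \tag{4.4}$$

Put $b_j=K_n(j+[0,1)^p)$ and $\gamma=(2^p\epsilon_n)^{1/2}$. Splitting $H$ and $K_n$ over unit cubes writes $\bar h$ as a sum of nonnegative functions with integrals $a_ib_j$, each supported in a cube of volume $2^p$. Since $\chi$ is concave and subadditive,
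$$\int\chi(\bar h)\,d\lambda\le\sum_{i,j}a_ib_j\log\Big(1+\frac{\gamma^2}{a_ib_j}\Big)\le\sum_ia_i\log\Big(1+\frac\gamma{a_i}\Big)+\sum_jb_j\log\Big(1+\frac\gamma{b_j}\Big),$$
where terms of zero mass are omitted. The first sum on the right tends to $0$ by (4.3) and dominated convergence.

In the second sum, the terms with $|j|\le m$ add up to at most $(2m+1)^p\gamma$. For $|j|>m$ and $\gamma\le1$, use $1+\gamma/b_j\le(1+\theta/b_j)/\theta$ with $\theta=|j|^{-p-1}$. These terms add up to at most
$$\sum_{|j|>m}\big\{|j|^{-p-1}+(p+1)b_j\log|j|\big\}.$$
This tends to $0$ as $m\to\infty$, uniformly in $n$, because $\sup_nE|\mathbf Z_n|<\infty$. By (4.4), $\limsup EI(\tilde C_n)\le I(C)$.

Now hold the sample fixed. Let $J$ be uniform on $\{1,\ldots,n\}$, let $\mathbf Y=\mathbf X_J+\mathbf Z_n$, and write $\mathcal I$ for the mutual information of two variables. The coordinates of $\mathbf Y$ are independent given $J$, so
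$$I(\tilde C_n)=\sum_{k=1}^p\mathcal I(J;Y_k)-\mathcal I(J;\mathbf Y).$$
For each $i\le n$, the chain rule gives
$$\mathcal I(J;\mathbf Y)=\mathcal I(1_{\{J=i\}};\mathbf Y)+(1-1/n)\,\mathcal I(J;\mathbf Y\mid J\ne i).$$
The last term does not depend on $\mathbf X_i$, and the preceding one lies in $[0,(1+\log n)/n]$. The same holds with $Y_k$ in place of $\mathbf Y$. So changing one observation changes $I(\tilde C_n)$ by at most $(p+1)(1+\log n)/n$. By (1.2) and the Borel–Cantelli lemma, $I(\tilde C_n)-EI(\tilde C_n)\to0$ a.s. Hence $\limsup I(\tilde C_n)\le I(C)$ a.s. ■
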